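# Consistency of Nonparametric Classification in Cognitive Diagnosis with a Randomly Misspecified Q-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric classification is known to be consistent for a single subject when the Q-matrix is correct. For a fixed number of attributes, we extend consistency to Q-matrices with independent random errors. Required attributes may be omitted with a common unknown probability, and irrelevant ones inserted with unknown entry-specific probabilities, provided the two probabilities sum to at most a constant below 1. We assume that every item requires some attribute, and that on single-attribute items the success probabilities of masters and nonmasters are bounded away from 0.5 on opposite sides. Suppose $d$ of the $J$ items measure each attribute alone. For a fixed number of subjects and a fixed positive bound on the omission probability, uniformly consistent classification is possible if and only if $d/J^{3/4}\to\infty$. It is then achieved by a classifier with no tuning parameter. If the omission probability is positive and known, the boundary is $J^{1/2}$. We also determine the worst-case number of wrong rows that the original Hamming distance classifier tolerates, confirming a conjecture of Wang and Douglas.

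*Key words:* cognitive diagnosis, nonparametric classification, Q-matrix misspecification, minimax error.

## 1. Introduction

Cognitive diagnosis assigns each subject a profile of mastered and unmastered attributes. Wang and Douglas (2015) proved that this can be done consistently for a single subject without estimating item parameters. Their theorem assumes a correct Q-matrix. After simulations in which 10% or 20% of its entries were changed at random, they conjectured that consistency survives some range of misspecification.

We prove this conjecture, and show that the range can be narrow for their classifier. Our main result is that another classifier, equally free of calibration, does much better. If single-attribute items make up a fixed share of the test for each attribute, it is consistent under the same response conditions at every rate of random changes below 50%. We also find how small that share may become. We first review the models and the earlier methods.

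### 1.1. Cognitive Diagnostic Models

There are $N$ subjects, $J$ items and a fixed number $K\ge2$ of attributes. Subject $i$ has a nonrandom profile $\boldsymbol\alpha_i\in\{0,1\}^K$ and binary responses $Y_{ij}$. Row $\mathbf q_j$ of the true matrix $Q$ indicates the attributes that item $j$ requires, and $|\mathbf q_j|$ is their number. The ideal response is $\eta_j(\boldsymbol\alpha)=\prod_k\alpha_k^{q_{jk}}$.

In the DINA model (Junker & Sijtsma, 2001), the success probability is $1-s_j$ when the ideal response is 1, and $g_j$ otherwise. The NIDA model and the Reduced RUM let it depend on which attributes are missing. Wang and Douglas treat all three, and more generally every model satisfying

$$P(Y_{ij}=1)\ge 0.5+\delta\ \text{ if }\eta_j(\boldsymbol\alpha_i)=1,\qquad P(Y_{ij}=1)\le 0.5-\delta\ \text{ if }\eta_j(\boldsymbol\alpha_i)=0. \tag{1}$$

Let $\mathbf e_k$ be the $k$th unit vector. We call an item *pure* for attribute $k$ if $\mathbf q_j=\mathbf e_k$. The set of these items is $P_k$, its size is $n_k$, and $n=\sum_k n_k$. The analyst sees only a working matrix $\tilde Q$, and so does not know which items are pure.

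### 1.2. Nonparametric Classification with an Imperfect Q-Matrix

The classifier of Chiu and Douglas (2013) minimizes the Hamming distance

$$D_i(\boldsymbol\alpha)=\sum_j|Y_{ij}-\tilde\eta_j(\boldsymbol\alpha)|,$$

where $\tilde\eta_j$ is computed from $\tilde Q$. Chiu, Sun, and Bian (2018) extended it to general models. Consistency theory for the extension is due to Chiu and Köhn (2019), Ma, de la Torre, and Xu (2023), and Cui, Liu, and Xu (2025). The last of these needs no consistent starting values. It bounds the proportion of misclassified subjects as $N,J\to\infty$, with every profile holding a fixed share of the sample. All of these results take $Q$ to be known.

An imperfect Q-matrix can be refined from the responses of a group (Chiu, 2013). Gu and Xu (2023) prove that $Q$ and the profiles can be estimated jointly, up to relabeling, again with $N\to\infty$. We know of no consistency result for one subject, or a class of fixed size, when a constant fraction of $Q$ is wrong.

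The closest ideas come from learning theory. Shackelford and Volper (1988) introduced learning from examples whose coordinates are flipped at a known rate. Goldman and Sloan (1995) showed that conjunctions can be learned from noiseless labels at an unknown common rate below 0.5, but not at general unequal rates. The alternating weights used below are those of the unbiased estimator in lossy population recovery, where the rate is known (Dvir, Rao, Wigderson, & Yehudayoff, 2012; Polyanskiy, Suresh, & Wu, 2017). Our estimate of the rate is related to the maximal denoising principle of Scott, Blanchard, and Handy (2013). What is new here is exact classification under item-specific response noise and unknown, unequal insertion rates, together with matching bounds on the cost of an unknown omission rate.

To define the classifier, put $Z_{ij}=2Y_{ij}-1$ and, with $0^0=1$,

$$F(x)=\sum_{j=1}^J(-x)^{|\tilde{\mathbf q}_j|},\qquad S_{ik}(x)=\sum_{j:\,\tilde q_{jk}=1}Z_{ij}\,(-x)^{|\tilde{\mathbf q}_j|-1}. \tag{2}$$

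Let $\hat z$ be the smallest nonnegative root of $F$, or 0 if there is none. The *individual classifier* is

$$\hat\alpha_{ik}=1\{S_{ik}(\hat z)>0\}. \tag{3}$$

The *group classifier* replaces the threshold 0 by the midpoint of $\max_i S_{ik}(\hat z)$ and $\min_i S_{ik}(\hat z)$.

The weights have a simple purpose. Suppose a required attribute is omitted with probability $\varepsilon$, and let $z=\varepsilon/(1-\varepsilon)$. At $x=z$, that attribute contributes a factor with mean $\varepsilon-(1-\varepsilon)z=0$. Thus an item requiring any attribute other than $k$ cancels from $S_{ik}(z)$ on average. Every item cancels from $F(z)$ in the same way, which allows $z$ to be estimated from $\tilde Q$ alone. When $\tilde Q=Q$ has no zero row, $\hat z=0$ and (3) is a majority vote over the pure items.

## 2. Consistent Classification Theory

### 2.1. Assumptions and Conditions

Fix $\delta\in(0,0.5)$ and $\gamma\in(0,1]$, and set

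$$\beta=(\gamma/2)^K,\qquad \kappa=\delta\beta^2/K.$$

The letters $c$ and $C$ denote positive constants that depend only on $K,\delta,\gamma$ and may change from line to line.

**Assumption 1.** For each $i$ and $k$, the responses $Y_{ij}$, $j\in P_k$, are independent, with success probabilities $\theta_j(\alpha_{ik})$.

**Assumption 2.** There is a random binary matrix $Q^*$ whose entries are independent of each other and of the responses, with

$$P(q^*_{jk}=0)=\varepsilon\ \text{ if }q_{jk}=1,\qquad P(q^*_{jk}=1)=\tau_{jk}\ \text{ if }q_{jk}=0,$$

and $\varepsilon+\tau_{jk}\le1-\gamma$. The working matrix $\tilde Q$ differs from $Q^*$ in at most $m$ rows. These rows and their contents may depend on $Q^*$ and on the responses.

**Condition (a.1).** Every pure item has $\theta_j(0)\le0.5-\delta$ and $\theta_j(1)\ge0.5+\delta$.

**Condition (a.2).** Every pure item has $\theta_j(1)-\theta_j(0)\ge2\delta$. For each attribute, the $N$ subjects include a master and a nonmaster.

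**Condition (b).** $Q$ has no zero row, and $n_k\ge d\ge1$ for every $k$.

**Condition (c).** $m\le\kappa^2d^2/J$.

Assumption 1 places no restriction on multi-attribute items or on dependence between subjects. Assumption 2 includes changing every entry with the same probability $\varepsilon<0.5$. It also allows some arbitrary errors, whose number is limited by Condition (c).

Conditions (a.1) and (a.2) are alternatives. The first follows from (1). The second drops the reference value 0.5, and can hold with only two subjects.

Wang and Douglas require that the number of items separating any two ideal response patterns diverge. This is equivalent to $\min_k n_k\to\infty$. Indeed, $P_k$ is exactly the set separating $\mathbf 0$ from $\mathbf e_k$, and it separates any two profiles that differ in attribute $k$.

Throughout, we write

$$z=\frac{\varepsilon}{1-\varepsilon},\qquad h=\frac{\kappa d}{J},\qquad \Lambda=\frac{d^2}{d+\varepsilon J}.$$

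The quantity $\Lambda$ acts as an effective number of pure items. Note that $\Lambda\le d$, $h\le\gamma/2$, $\varepsilon\le z\le\varepsilon/\gamma$ and $z+h\le1/\gamma$.

### 2.2. Asymptotic Results

Three propositions lead to the main theorem. We use the following standard inequalities for independent variables (Boucheron, Lugosi, & Massart, 2013).

- *Hoeffding.* A sum of $u$ variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2u)}$. The same holds for the lower tail.
- *Bernstein.* A sum of centered variables bounded by $B$, with total variance at most $v$, has absolute value at least $t$ with probability at most $2\exp\{-t^2/(2v+2Bt/3)\}$.
- *Chernoff.* A sum of indicators with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

Let $F^*$ and $S^*_{ik}$ be the functions (2) computed from $Q^*$, and let $f(x)=E[F^*(x)]$. Define

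$$V_{jk}=q^*_{jk}\prod_{l\ne k}(-z)^{q^*_{jl}},\qquad\text{so that}\qquad S^*_{ik}(z)=\sum_jZ_{ij}V_{jk}.$$

**Proposition 1.** *Under Assumption 2 and Condition (b):*

*(i) $f(x)\ge\beta nh$ for $0\le x\le z-h$, and $f(z+h)\le-\beta nh$.*

*(ii) $|V_{jk}|\le\gamma^{-K}$. If $j\in P_k$, then $w_j:=E[V_{jk}]$ lies in $[\gamma^K,1]$. If $j\notin P_k$, then $E[V_{jk}]=0$ and $E[V_{jk}^2]\le\gamma^{-2K}\varepsilon$.*

*Proof:* The mean of $(-x)^{q^*_{jl}}$ is $(1-\varepsilon)(z-x)$ if $q_{jl}=1$. If $q_{jl}=0$, it is $\phi_{jl}(x)=1-\tau_{jl}(1+x)$. Since

$$\phi_{jl}(z)=\frac{1-\varepsilon-\tau_{jl}}{1-\varepsilon}\ge\gamma,$$

we have $\gamma\le\phi_{jl}\le1$ on $[0,z]$ and $\gamma/2\le\phi_{jl}\le1$ on $[z,z+h]$. By independence,

$$f(x)=\sum_j\{(1-\varepsilon)(z-x)\}^{|\mathbf q_j|}\prod_{l:\,q_{jl}=0}\phi_{jl}(x).$$

For $0\le x\le z-h$, all terms are nonnegative and each pure item contributes at least $\gamma^Kh\ge\beta h$. At $x=z+h$, each pure item contributes at most $-2\beta h$, and each other item at most $h^2$. As $Jh^2=\kappa dh\le\beta nh$, part (i) follows.

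The bound on $|V_{jk}|$ holds because $\max(1,z)\le1/\gamma$. For $j\in P_k$, we have $w_j=(1-\varepsilon)\prod_{l\ne k}\phi_{jl}(z)\in[\gamma^K,1]$. For $j\notin P_k$, some $l\ne k$ has $q_{jl}=1$, since $\mathbf q_j\ne\mathbf 0$. The corresponding factor of $V_{jk}$ has mean 0 and second moment $\varepsilon+(1-\varepsilon)z^2=z\le\varepsilon/\gamma$. It is independent of the other factors, whose product is at most $\gamma^{-(K-2)}$ in absolute value. □

The next proposition shows that the first root of $F$ is close to $z$.

**Proposition 2.** *Under Assumption 2 and Conditions (b) and (c),*

$$P(|\hat z-z|>h)\le Ce^{-c\Lambda}+C\min\{\varepsilon J/d,\ e^{-c\Lambda^2/J}\}.$$

*Proof:* Let $M_s$ be the number of rows of $Q^*$ with $s$ ones, so that $F^*(x)=\sum_{s=0}^KM_s(-x)^s$. Each $M_s$ is a sum of independent indicators, and $E[M_0]\le\varepsilon n+\varepsilon^2J$. Condition (c) gives $m\le\kappa dh$. We prove one bound for each term in the minimum.

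(1) Put $y=z+h$. On $[0,y]$ we have $|F-F^*|\le2m\gamma^{-K}\le\beta nh/8$. Suppose that

$$y^s\,|M_s-E[M_s]|\le t:=\frac{\beta nh}{2K+2},\qquad s=0,\dots,K. \tag{4}$$

Then $|F-f|<\beta nh$ on $[0,y]$. By Proposition 1, $F(y)<0$, and $F>0$ on $[0,z-h]$ when that interval is nonempty. Also $F(0)\ge0$. Hence the first nonnegative root exists and lies within $h$ of $z$.

The variance of $M_0$ is at most $yn+y^2J$. For $s\ge1$, the variance of $y^sM_s$ is at most $y^{2s}J\le Cy^2J$. The summands are bounded by $\gamma^{-K}$, and $t\le yn$. By Bernstein's inequality, (4) fails with probability at most

$$C\exp\left\{-c\,\frac{n^2h^2}{yn+y^2J}\right\}.$$

The fraction increases with $n$, so we may replace $n$ by $d$. Since $y\le(d+\varepsilon J)/(\gamma J)$, we have $yd+y^2J\le C(d+\varepsilon J)^2/J$. The fraction is therefore at least

$$\frac{c\,d^4}{J(d+\varepsilon J)^2}=\frac{c\Lambda^2}{J}.$$

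(2) We may assume $\varepsilon J/d\le\gamma\kappa$, since otherwise $C\varepsilon J/d\ge1$ for a suitable $C$. Then $z\le h$, and it suffices to show that $F(h)<0$. Because $h\le1$,

$$F(h)\le M_0-M_1h+Jh^2+2m\le M_0-M_1h+\gamma^Knh/4.$$

The row of a pure item is unchanged in $Q^*$ with probability at least $\gamma^K$. By Chernoff's inequality, $M_1\ge\gamma^Kn/2$ except with probability $e^{-\gamma^Kn/8}\le e^{-c\Lambda}$. On that event $F(h)\le M_0-\gamma^Knh/4$. Finally, Markov's inequality gives

$$P(M_0\ge\gamma^Knh/4)\le C\left\{\frac{\varepsilon J}{d}+\Big(\frac{\varepsilon J}{d}\Big)^2\right\}\le C\,\frac{\varepsilon J}{d}.\qquad\square$$

The third proposition compares the scores with a weighted vote over the true pure items. Define

$$W_k=\sum_{j\in P_k}w_j,\qquad \mu_k(a)=\sum_{j\in P_k}w_j\{2\theta_j(a)-1\},\quad a\in\{0,1\}.$$

**Proposition 3.** *Under Assumptions 1 and 2 and Conditions (b) and (c), with probability at least $1-CNe^{-c\Lambda}$,*

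$$|S_{ik}(x)-\mu_k(\alpha_{ik})|<\delta W_k$$

*for all $i$, all $k$, and all $x\ge0$ with $|x-z|\le h$.*

*Proof:* By Proposition 1, $\gamma^Kd\le\gamma^Kn_k\le W_k\le n_k$. On $[0,z+h]$, each term of $S_{ik}$ has derivative at most $K\gamma^{-K}$ in absolute value. Together with $m\le\kappa d$, this gives

$$|S_{ik}(x)-S_{ik}(z)|\le K\gamma^{-K}Jh\le\delta W_k/16,$$

$$|S_{ik}(z)-S^*_{ik}(z)|\le2m\gamma^{-K}\le\delta W_k/16.$$

Next,

$$S^*_{ik}(z)-\mu_k(\alpha_{ik})=\sum_jZ_{ij}(V_{jk}-E[V_{jk}])+\sum_{j\in P_k}w_j(Z_{ij}-E[Z_{ij}]).$$

Given the responses, the first sum has independent centered terms. They are bounded by $2\gamma^{-K}$ and have total variance at most $\gamma^{-2K}(n_k+\varepsilon J)$. By Bernstein's inequality, its absolute value exceeds $\delta W_k/4$ with probability at most

$$2\exp\{-cn_k^2/(n_k+\varepsilon J)\}\le2e^{-c\Lambda}.$$

By Assumption 1 and Hoeffding's inequality, the absolute value of the second sum exceeds $\delta W_k/4$ with probability at most $2e^{-cn_k}\le2e^{-c\Lambda}$. The four bounds add to less than $\delta W_k$. A union bound over $i$ and $k$ completes the proof. □

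We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 and Conditions (b) and (c) hold. Under Condition (a.1), the individual classifier satisfies, for all $N\ge1$ and $J$,*

$$P(\hat{\boldsymbol\alpha}_i\ne\boldsymbol\alpha_i\text{ for some }i)\le CNe^{-c\Lambda}+C\min\{\varepsilon J/d,\ e^{-c\Lambda^2/J}\}. \tag{5}$$

*Under Condition (a.2), the group classifier satisfies the same bound. In both cases, the second term may be deleted if $\varepsilon$ is known and $z$ is used in place of $\hat z$.*

*Proof:* By Propositions 2 and 3, outside an event whose probability is bounded as in (5), every $S_{ik}(\hat z)$ is at distance less than $\delta W_k$ from $\mu_k(\alpha_{ik})$. If $z$ is used, Proposition 3 alone gives this.

Under Condition (a.1), $\mu_k(1)\ge2\delta W_k$ and $\mu_k(0)\le-2\delta W_k$. Every score then has the correct sign.

Under Condition (a.2), $\mu_k(1)-\mu_k(0)\ge4\delta W_k$, and both values occur in the group. The largest score is within $\delta W_k$ of $\mu_k(1)$, and the smallest is within $\delta W_k$ of $\mu_k(0)$. The threshold is therefore within $\delta W_k$ of $\{\mu_k(0)+\mu_k(1)\}/2$, and it separates masters from nonmasters. □

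**Corollary 1.** *In either setting of Theorem 1, let $J\to\infty$ with $K,\delta,\gamma$ fixed and all other quantities free to vary.*

*(i) The probability of any misclassification tends to 0 if*

$$\frac{d}{1+\min\{\varepsilon J,\ \varepsilon^{1/2}J^{3/4}\}}\to\infty\qquad\text{and}\qquad\Lambda\ge C\log N. \tag{6}$$

*(ii) If $d\ge\rho J$ for a fixed $\rho>0$, that probability is at most $CNe^{-c'J}$, with $c'>0$ depending also on $\rho$. If moreover $\log N=o(J)$, then almost surely all subjects are correctly classified for all large $J$.*

*(iii) Statement (ii) also holds if $\tilde Q$ is obtained by changing exactly $\lfloor\varepsilon_0JK\rfloor$ entries of $Q$, chosen uniformly and independently of the responses, for any fixed $\varepsilon_0<0.5$. Here one takes $\gamma=1-2\varepsilon_0$.*

*Proof:* (i) Along those $J$ with $\varepsilon\le J^{-1/2}$, (6) gives $\varepsilon J/d\to0$ and $\Lambda\to\infty$. Along the others,

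$$\Lambda/\sqrt J\ge\tfrac12\min\{d/\sqrt J,\ d^2/(\varepsilon J^{3/2})\}\to\infty.$$

In both cases $Ne^{-c\Lambda}\le e^{-c\Lambda/2}$ when the constant in (6) is large enough.

(ii) Here $\Lambda\ge\rho^2J/2$. Apply (5) and the Borel–Cantelli lemma.

(iii) Take $m=0$ and $\tau_{jk}=\varepsilon=\lfloor\varepsilon_0JK\rfloor/(JK)$, and condition on exactly $\lfloor\varepsilon_0JK\rfloor$ changes. This value is a mode of the binomial distribution, so it has probability at least $1/(JK+1)$. Conditioning multiplies the error bound by at most $JK+1$. □

With a correct Q-matrix, (6) reduces to $d\to\infty$ and $d\ge C\log N$. For $N=1$, this is the condition of Theorem 1 of Wang and Douglas. Part (ii) retains the condition $\log N=o(J)$ of their Theorem 2.

Some link between $d$ and $N$, which that theorem does not state, is needed even when $Q$ is correct. In a DINA model with guessing parameter $g>0$, let $N=J$ independent subjects have no attributes, and let $n_1=o(\log J)$. Each subject answers all of $P_1$ correctly with probability $g^{n_1}$, and is then misclassified by Hamming distance. Since $Ng^{n_1}\to\infty$, some subject is misclassified with probability tending to 1.

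### 2.3. Limits of Consistent Classification

Both exponents in (5) are unavoidable, even within the DINA model. The proof uses the standard second moment method for testing (Tsybakov, 2009).

**Theorem 2.** *Let $Kd\le J$ and $0\le\varepsilon\le1-\gamma$. Consider DINA models with independent responses, $s_j,g_j\le0.5-\delta$, and $Q$ satisfying Condition (b). Let $\tilde Q$ arise from omissions alone ($\tau_{jk}=0$, $m=0$), with omission probability at most $\varepsilon$. For any classifier based on the responses and $\tilde Q$, let $r$ be the supremum, over these models and all profiles, of the probability of misclassifying some subject. Then:*

*(i) $r\ge\frac14\min\{1,Ne^{-C\Lambda}\}$, even if the omission probability is known to equal $\varepsilon$ and the item parameters are known.*

*(ii) $r\ge ce^{-C\Lambda^2/J}$ whenever $d\le c\,\varepsilon J$.*

*Proof:* Put $p=0.5-\delta$. We use the following observation. Let $\mathbb P_0,\dots,\mathbb P_M$ be laws of the data with distinct true profile configurations. Suppose a classifier has error at most $r'$ under each, and $E_0[(d\mathbb P_i/d\mathbb P_0)^2]\le e^u$ for all $i\ge1$.

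The events $A_i$ that it reports configuration $i$ are disjoint, so $\mathbb P_0(A_i)\le r'/M$ for some $i\ge1$. The Cauchy–Schwarz inequality gives $(1-r')^2\le\mathbb P_i(A_i)^2\le r'e^u/M$. Hence

$$r'\ge\tfrac14\min\{1,Me^{-u}\}. \tag{7}$$

(i) Set all $s_j=g_j=p$, and reserve $d$ pure items for each of the attributes $2,\dots,K$. From the remaining items form $d$ blocks of size

$$L=\lfloor J/d\rfloor-K+1\ge J/(2Kd).$$

In each block, give one uniformly chosen item the row $\mathbf e_1$, independently across blocks. Give all other unreserved items the row $\mathbf e_1+\mathbf e_2$. Every resulting $Q$ satisfies Condition (b).

Under $\mathbb P_0$, all profiles are $\mathbf 0$, so the responses are independent Bernoulli($p$) variables, independent of $\tilde Q$. Under $\mathbb P_i$, subject $i$ has profile $\mathbf e_1$ instead.

Given $\tilde Q$, the pure item of a block is uniform on the set $G$ of items in that block with $\tilde q_{j2}=0$. Therefore

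$$\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_{\text{blocks}}\frac1{|G|}\sum_{j\in G}\Big(\frac{1-p}{p}\Big)^{Z_{ij}}.$$

Under $\mathbb P_0$, the terms in the sums are independent with mean 1 and variance $v=(1-2p)^2/\{p(1-p)\}$. Also $|G|-1$ is Binomial$(L-1,\varepsilon)$, which gives $E[1/|G|]\le\min\{1,1/(L\varepsilon)\}$. The second moment of the ratio is thus

$$(1+vE[1/|G|])^d\le\exp\big[2Kv\min\{d,\ d^2/(\varepsilon J)\}\big]\le e^{4Kv\Lambda}.$$

Apply (7) with $M=N$.

(ii) If $d$ is below any fixed constant $d_0$, part (i) already bounds $r$ below by a constant. So assume $d\ge d_0$. Put $\rho=4d/J$ and $\Delta=2K\rho/p$. For $c$ small enough, $\Delta\le\varepsilon/2$ and $K\rho\le1/2$.

We construct two laws. In both, all $s_j=p$ and subjects $2,\dots,N$ have every attribute. Their responses are then independent of everything else and have the same distribution under both laws.

Under $\mathbb P_1$, draw the rows of $Q$ independently. Each $\mathbf e_k$ has probability $\rho$, and the remaining mass is spread equally over the rows with two ones. Subject 1 has profile $\mathbf e_1$, all $g_j=p/2$, and the omission probability is $\varepsilon$.

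Carry out the omissions in two independent stages, with probabilities $\Delta$ and

$$\varepsilon'=\frac{\varepsilon-\Delta}{1-\Delta}\in[\varepsilon/2,\varepsilon].$$

Let $\mathbf q'$ be a row after the first stage, and put $\sigma=2(1-K\rho)\Delta/K$, so that $\sigma\ge2\rho/p$. Then

$$P(\mathbf q'=\mathbf e_k)=(1-\Delta)(\rho+\sigma),\qquad \zeta:=P(\mathbf q'=\mathbf 0)=K\rho\Delta+(1-K\rho)\Delta^2\le2\Delta^2.$$

Given $\mathbf q'=\mathbf e_1$, subject 1 succeeds with probability

$$g_0=\frac{\rho(1-p)+\sigma p/2}{\rho+\sigma}\le p.$$

Given any other nonzero $\mathbf q'$, the success probability is $p/2$.

Under $\mathbb P_0$, draw the true rows independently from the law of $\mathbf q'$ given $\mathbf q'\ne\mathbf 0$. Give subject 1 the profile $\mathbf 0$. Set $g_j=g_0$ for rows $\mathbf e_1$ and $g_j=p/2$ otherwise, and use omission probability $\varepsilon'$.

Let $\nu_1$ and $\nu_0$ be the laws of $(\tilde{\mathbf q}_j,Y_{1j})$ in the two models. By construction,

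$$\nu_1=(1-\zeta)\nu_0+\zeta\nu_*,$$

where $\nu_*$ is supported on the two points with $\tilde{\mathbf q}_j=\mathbf 0$. Under $\mathbb P_0$, a true row has two ones with probability at least $(1-K\rho)(1-\Delta)^2\ge1/8$. Each of those two points therefore has $\nu_0$-mass at least $\frac18\cdot\frac{\varepsilon^2}4\cdot\frac p2$. It follows that

$$E_0\left[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\right]\le\Big(1+\frac{64\zeta^2}{p\varepsilon^2}\Big)^J\le e^u,\qquad u=\frac{C_1d^4}{\varepsilon^2J^3},$$

where $C_1$ depends only on $K$ and $\delta$.

Under both laws, each $n_k$ is binomial with mean at least $2d$. So Condition (b) fails with probability at most $Ke^{-d/4}$, and (7) with $M=1$ gives

$$r+Ke^{-d/4}\ge e^{-u}/4.$$

Since $u\le C_1c^2d$, we may take $c$ so small that $u\le d/8$. For $d_0$ large enough, $Ke^{-d/4}\le e^{-u}/8$, and so $r\ge e^{-u}/8$. Finally, $d\le\varepsilon J$ implies $u\le4C_1\Lambda^2/J$. □

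Theorem 2 shows that, in the worst case, neither requirement in (6) can be weakened in order of magnitude. For a fixed level of misspecification, the two theorems combine as follows.

**Corollary 2.** *Fix $\varepsilon\in(0,1-\gamma]$ and let $Kd\le J$. Let $R$ be the minimax probability of misclassifying some subject, over all models satisfying Assumptions 1 and 2 and Conditions (a.1), (b) and (c) with omission probability at most $\varepsilon$. With constants depending also on $\varepsilon$,*

$$c\min\big\{1,\ Ne^{-Cd^2/J}+e^{-Cd^4/J^3}\big\}\le R\le C\big(Ne^{-cd^2/J}+e^{-cd^4/J^3}\big).$$

*If the omission probability is known to equal $\varepsilon$, the same holds without the terms in $d^4/J^3$. In particular, for fixed $N$, $R\to0$ if and only if $d/J^{3/4}\to\infty$. In the known case, the condition is $d/J^{1/2}\to\infty$.*

*Proof:* We have $\Lambda\ge d^2/(2J)$ at every omission probability, so Theorem 1 gives the upper bounds. At omission probability $\varepsilon$, we have $\Lambda\le d^2/(\varepsilon J)$, so Theorem 2 gives the lower bounds. When $d>c\varepsilon J$, part (ii) of that theorem is not needed. The two exponents then have the same order, and the first term dominates after adjusting constants. □

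Two examples show that the restrictions in Assumption 2 cannot simply be dropped.

First, if $\tau_{jk}=1-\varepsilon$ throughout, then the law of $\tilde Q$ does not depend on $Q$. Exchanging two attributes in both $Q$ and the profile leaves the law of the data unchanged. Thus 50% is the limit for symmetric random changes.

Second, the omission probability cannot vary freely and unknown across attributes. Let $K=2$ and draw the rows $10$, $01$, $11$ independently with probabilities $1/7$, $4/7$, $2/7$. A subject with profile $10$ has success probabilities $0.7$, $0.4$, $0.1$ on these rows, as in a DINA model with $\delta=0.1$. Omit attribute 2 with probability $1/2$, and never omit attribute 1.

The working rows $00$, $01$, $10$ then each have probability $2/7$ and success probability $0.4$. Row $11$ has probability $1/7$ and success probability $0.1$. This law is symmetric in the two attributes, so the mirror-image model, with profile $01$, produces the same data distribution. No classifier is consistent under both, although $n_1$ and $n_2$ grow in proportion to $J$.

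### 2.4. Consistency of the Hamming Distance Classifier

We now return to the original classifier.

**Theorem 3.** *Suppose each subject's responses are independent and satisfy (1), and Condition (b) holds. Let $\tilde Q$ be independent of the responses and differ from $Q$ in at most $m\le2\delta(1-\lambda)d$ rows, where $0<\lambda<1$. Then minimizing $D_i$ misclassifies some subject with probability at most $N2^Ke^{-\delta^2\lambda^3d}$.*

*Conversely, if $m\ge2\delta(1+\lambda)d$ and $J\ge Kd+m$, there are a DINA model and a $\tilde Q$ with $m$ wrong rows for which some profile is recovered with probability at most $e^{-2\delta^2\lambda^2d}$.*

*Proof:* Condition on $\tilde Q$. Let $\boldsymbol\alpha=\boldsymbol\alpha_i$, fix $\boldsymbol\alpha'\ne\boldsymbol\alpha$, and put $A=\{j:\tilde\eta_j(\boldsymbol\alpha)\ne\tilde\eta_j(\boldsymbol\alpha')\}$. Then

$$D_i(\boldsymbol\alpha')-D_i(\boldsymbol\alpha)=\sum_{j\in A}\{2\tilde\eta_j(\boldsymbol\alpha)-1\}Z_{ij}.$$

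Call $j\in A$ good if $\tilde\eta_j(\boldsymbol\alpha)=\eta_j(\boldsymbol\alpha)$, and bad otherwise. Let $n_+$ and $n_-$ count the two kinds. A good term has mean at least $2\delta$. A bad term has mean at least $-1$ and comes from a wrong row.

Suppose the profiles differ only in attribute $k$. Then $\tilde\eta_j(\boldsymbol\alpha)=\alpha_k$ on $A$, so every item of $P_k\cap A$ is good. The $m_1$ items of $P_k\setminus A$ have wrong rows. Hence $n_+\ge d-m_1$ and $n_-\le m-m_1$.

If the profiles differ in two or more attributes, every correctly listed pure item of those attributes is good. Hence $n_+\ge2d-m\ge d$ and $n_-\le m$.

In both cases $n_-\le2\delta(1-\lambda)n_+$ and $n_+\ge\lambda d$. The sum therefore has at most $2n_+$ terms and mean at least $2\delta\lambda n_+$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-\delta^2\lambda^2n_+}\le e^{-\delta^2\lambda^3d}$. Now sum over $i$ and $\boldsymbol\alpha'$.

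For the converse, take exactly $d$ pure items for attribute 1, each with $1-s_j=0.5+\delta$. Take also $m$ items with true row $\mathbf e_1+\mathbf e_2$, working row $\mathbf e_1$ and $g_j=0$. List all other items correctly. For a subject with profile $\mathbf e_1$,

$$D_i(\mathbf 0)-D_i(\mathbf e_1)=\sum_{j\in P_1}Z_{ij}-m.$$

This has mean at most $-2\delta\lambda d$, and Hoeffding's inequality gives the claim. □

Changing a fraction $\varepsilon_0$ of the entries affects at most $\varepsilon_0JK$ rows. So if $d\ge\rho J$ and $\log N=o(J)$, the Hamming classifier is consistent for every fixed $\varepsilon_0<2\delta\rho/K$. This proves the conjecture of Wang and Douglas. The guaranteed range shrinks with $\delta$ and $\rho$, whereas the range in Corollary 1(iii) does not.

## 3. Numerical Studies

### 3.1. Study Design

We compare the two classifiers by exact calculation; no simulation is involved. The test consists of copies of the 20-item design of Wang and Douglas, with $K=3$. Each row with one or two attributes appears three times, and the row $111$ appears twice. Responses follow a DINA model with common parameters $s$ and $g$. Each entry of $Q$ is changed independently with probability $\varepsilon$, and the subject has profile $100$.

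The Hamming classifier can be correct only if $D_i(000)-D_i(100)\ge0$. This difference is the sum of $Z_{ij}$ over items listed as $100$. Among the 20 true rows, 3, 6, 8 and 3 differ from $100$ in 0, 1, 2 and 3 entries, respectively. Its mean per 20 items is therefore

$$H=(1-\varepsilon)^3\{3(1-2s)-(1-2g)(6z+8z^2+3z^3)\}.$$

By the proof of Proposition 1, the mean of $S_{i1}(z)$ per 20 items is

$$T=3(1-2s)(1-2\varepsilon)^2/(1-\varepsilon).$$

### 3.2. Results

**Table 1.** Expected margins per 20 items, with $g=0.1$.

| $\varepsilon$ | $H$, $s=0.1$ | $T$, $s=0.1$ | $H$, $s=0.3$ | $T$, $s=0.3$ |
|---|---|---|---|---|
| 0.0 | 2.400 | 2.400 | 1.200 | 1.200 |
| 0.1 | 1.301 | 1.707 | 0.426 | 0.853 |
| 0.2 | 0.390 | 1.080 | −0.224 | 0.540 |
| 0.3 | −0.350 | 0.549 | −0.762 | 0.274 |
| 0.4 | −0.941 | 0.160 | −1.200 | 0.080 |

When $H<0$, Hoeffding's inequality shows that the Hamming classifier recovers the profile with probability tending to 0. If $s=g$, the sign of $H$ changes at $z=1/3$. The classifier thus fails for every $\varepsilon\in(0.25,0.5)$, even with error-free responses. With $s=0.3$ and $g=0.1$, it already fails at 20%.

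In contrast, $T>0$ for all $\varepsilon<0.5$, and Corollary 1 gives consistency of (3) for every profile. The small values of $T$ near $\varepsilon=0.5$ indicate that long tests will be needed there.

## 4. Discussion

A correct Q-matrix is not necessary for consistent classification of a single subject. Under independent errors with a common omission probability, the working matrix carries enough information to cancel its own mistakes on average. With two or more subjects, including a master and a nonmaster of each attribute, the reference value 0.5 can also be dropped. In that case Theorem 1 gives exact recovery of the whole group, without the growing sample used in earlier theory for general models.

The results have limits. The number of attributes is fixed, and our constants deteriorate exponentially with $K$. The upper and lower exponents agree only up to constant factors, and the lower bounds concern the worst-case design. The signal in (3) comes from pure items alone, so Hamming distance may be more accurate when $Q$ is known to be right.

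Items whose working row is blank must also be kept when $\varepsilon$ is estimated. This is not special to our method: the laws $\nu_0$ and $\nu_1$ in the proof of Theorem 2 coincide once such items are excluded. The method is therefore best suited to item banks in which attributes are tagged one at a time and untagged items remain on record. Sharp constants, growing $K$, and dependent tagging errors remain open.
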